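# Universal Simulation of Hidden Markov Sources: Exact Fidelity Forces Copying

Claude

*Autonomous unpublished manuscript*

***Abstract*— A universal simulator uses $m$ training symbols from an unknown source to produce $n$ symbols with the same law. For memoryless and Markov sources this can be done exactly, with $O(\log n)$ bits of mutual information between input and output. We prove that this fails for hidden Markov sources with a fixed number of states (twenty suffice for a binary alphabet). A scheme that is exact on an open set of such sources must, with high probability, output a verbatim substring of its training sequence, apart from $o(n)$ symbols at the two ends. The optimal conditional entropy of the output is $\min\{\log m,nh\}+o(n)$, where $h$ is the entropy rate. The same holds if a variational error $2^{-Cm}$ is allowed, for a large constant $C$. In contrast, on compact sets of generic parameters, an error $2^{-cm}$ with a small $c>0$ permits mutual information $O(\log n)$ with $m=O(n)$.**

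## I. Introduction

A simulator converts fair random bits into data that obey the law of a source. The classical theory [7], [19] takes this law as given. Merhav and Weinberger [11] introduced the universal problem, in which the simulator knows only a parametric family and a training sequence $X^m$ from one of its members. The output $Y^n$ must have exactly the law of that member. It should also be as original as possible, meaning that $I(X^m;Y^n)$ is small or $H(Y^n|X^m)$ is large.

For memoryless and Markov sources, resampling within the type class of $X^m$ is exact and gives $I(X^m;Y^n)=O(\log n)$ even when $m=n$ [11]. Later work treated limited delay [10] and unknown Markov order [9]. In [12], Merhav and Weinberger replaced exactness by a fidelity criterion and determined how much additional entropy this buys, for memoryless sources and in part for Markov sources. For those families the criterion is optional, since an exact scheme already attains the entropy rate.

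This paper asks whether it remains optional when the states are hidden. There are reasons to expect so. Hidden Markov sources form a smooth family of fixed dimension. For each output word, exactness imposes only polynomially many independent linear conditions on exponentially many transition probabilities. And when $m>n$, a simulator need not preserve a sufficient statistic.

We show that exact simulation nevertheless reduces to copying, so that a vanishing information rate requires an exponentially long training sequence. We also determine the order of the accuracy at which this happens: copying is forced at variational error $2^{-Cm}$, and avoidable at error $2^{-cm}$.

We know of no earlier result on this question. Approximate sufficiency with vanishing error is studied in [8]. Lower bounds related to copying are known for independent samples from large alphabets [2], and for Ising models under cryptographic assumptions [16]. Here the family is fixed and the simulator is computationally unrestricted.

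The converse starts from the observation that exactness is a polynomial identity in the parameters. It therefore extends to models with negative transition weights. Such models go back to Gilbert [6] (see [18] for the algebraic viewpoint), and some of them define genuine sources that are not hidden Markov [5], [4]. Our main construction is a source of this kind, of fixed dimension, that forbids a single prescribed word from a class containing arbitrarily long words. It borrows the encoding of words by matrix products from Paterson [14], and obtains nonnegative weights by squaring, as in [5], [4]. The scheme for error $2^{-cm}$ uses the coin simulation of Nacu and Peres [13] and the resampling idea of [11].

## II. Notation and Problem Formulation

The alphabet is $\mathcal A=\{0,\dots,q-1\}$, $q\ge2$. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$, and $|x|$ is the length of a word $x$. A word *contains* another if the latter is a contiguous substring of it. Logarithms are to base 2, $\mathbf 1$ is the all-ones column, and $\|\cdot\|$ is the Euclidean or operator norm.

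A hidden Markov source with $s$ states has parameter $\theta=(\Pi,B)$, consisting of an $s\times s$ transition matrix and an $s\times q$ emission matrix. Let $\Theta$ be the set of parameters with positive entries, regarded as an open subset of the affine space in which all row sums are one. The source is stationary:

$$P_\theta(x^k)=\pi\,\Pi D_{x_1}\cdots\Pi D_{x_k}\mathbf 1 ,\tag{1}$$

where $\pi$ is the stationary distribution and $D_a$ is the diagonal matrix formed from column $a$ of $B$. Its entropy rate $h=h(\theta)$ satisfies $nh\le H(X^n)\le nh+\log s$.

The unknown parameter lies in a known compact set $\mathcal K\subset\Theta$. Let $\kappa>0$ be the smallest entry of any of its members. Given the past, each symbol has probability in $[\kappa,1-\kappa]$, and each value of the next state has probability in $[\kappa,1]$. Hence, for events $E_1$ determined by $X^i$ and $E_2$ determined by $X_{i+1}^\infty$,

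$$\kappa P_\theta(E_1)P_\theta(E_2)\le P_\theta(E_1\cap E_2)\le\kappa^{-1}P_\theta(E_1)P_\theta(E_2).\tag{2}$$

The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $s,q,\mathcal K$.

As in [12], random bits are unlimited. A scheme is thus a channel $W(y^n|x^m)$, with $m\ge n$, that does not depend on $\theta$. Let $Q_\theta$ be its output law when $X^m\sim P_\theta$. The requirements are:

**C1.** For all $\theta\in\mathcal K$ and $E\subset\mathcal A^n$, $|Q_\theta(E)-P_\theta(E)|\le\delta$.

**C2.** Subject to C1, $H(Y^n|X^m)$ is as large as possible.

Exact simulation is the case $\delta=0$. Under C1, $|H(Y^n)-H(X^n)|\le\delta n\log q+1$. For the exponentially small $\delta$ considered here, it follows that

$$H(Y^n|X^m)+I(X^m;Y^n)=nh+O(1),\tag{3}$$

so the two measures of originality are interchangeable.

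## III. Main Results

**Theorem 1 (Converse):** *Suppose that $s\ge10q$ and that $\mathcal K$ has nonempty interior. There are constants $C_0$ and $\beta\in(0,1)$ such that, with $N=\lfloor n^{1-\beta}\rfloor$, every scheme satisfying C1 with $\delta\le2^{-C_0m}$ obeys*

$$\Pr\{X^m\text{ contains }Y_{N+1}^{n-N}\}\ge1-O(n^{-\beta})\tag{4}$$

*for every $\theta\in\mathcal K$, uniformly in $m\ge n$. Consequently,*

$$H(Y^n|X^m)\le\min\{\log m,\ nh\}+O(n^{1-\beta}).\tag{5}$$

*Discussion:* (i) If $m=2^{o(n)}$, then $I(X^m;Y^n)=nh-o(n)$. To first order, nothing improves on the choice $Y^n=X^n$.

(ii) The set $\mathcal K$ may be an arbitrarily small ball around a parameter that represents a uniform memoryless source. The simulator must then copy even when the data come from that source.

(iii) Suppose that a message independent of the covertext $X^m$ and of any shared key is embedded in $Y^n$, and can be recovered from $Y^n$ and the key. Its entropy is at most $H(Y^n|X^m)$. Thus perfectly secure universal steganography, which is possible for Markov covertexts [17], has rate zero for these hidden Markov covertexts when $m=2^{o(n)}$.

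The proof rests on two lemmas. Call a nonempty word $p$ a *phrase* if $00p$ has exactly two occurrences of $00$, one at each end. In particular, $0$ is a phrase. Cutting a sequence after every occurrence of $00$ divides the part between the first and last cuts into phrases. A *loop* is a word

$$v=00\,p_0\,p_1\cdots p_k\,p_0,\qquad k\ge0,\tag{6}$$

where all the $p_i$ are phrases and $p_i\ne p_0$ for $i\ge1$.

**Lemma 1:** *Let $s\ge10q$. For every loop $v$ there are a row vector $\nu$, a real $s\times s$ matrix $\Pi$, and a stochastic $s\times q$ matrix $B$, with*

$$\|\nu\|=1,\qquad\|\Pi\|\le C,\qquad\nu\Pi=\nu,\qquad\Pi\mathbf 1=\mathbf 1,$$

*such that $F(x^k)=\nu\Pi D_{x_1}\cdots\Pi D_{x_k}\mathbf 1$ vanishes on words that contain $v$, and satisfies $F(x)\ge2^{-C(|x|+|v|)}$ on all other words. The constant $C$ does not depend on $v$.*

**Lemma 2:** *There is $\beta\in(0,1)$ such that, for every $\theta\in\mathcal K$, with probability $1-O(n^{-\beta})$ some occurrence of a loop in $X^n$ covers positions $N+1,\dots,n-N$.*

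These are proved in Sections IV and V.

*Proof of Theorem 1.* Consider the affine space of real triples $e=(\nu,Z,B)$ with $Z\mathbf 1=0$ and $B\mathbf 1=\mathbf 1$. Set

$$\Pi=I-(\|\nu\|^2I-\nu^T\nu)Z,\qquad F_e(x^k)=\nu\Pi D_{x_1}\cdots\Pi D_{x_k}\mathbf 1 .$$

Then $\Pi\mathbf 1=\mathbf 1$ and $\nu\Pi=\nu$. Conversely, every pair $(\nu,\Pi)$ with these two properties and $\|\nu\|=1$ is obtained by taking $Z=I-\Pi$. For $y\in\mathcal A^n$, the function

$$\Delta_y(e)=\sum_{x\in\mathcal A^m}W(y|x)F_e(x)-F_e(y)$$

is a polynomial of degree at most $4m+1$.

Take an interior point $(\Pi_0,B_0)$ of $\mathcal K$, with stationary distribution $\pi_0$, and put $e_0=(\pi_0/\|\pi_0\|,I-\Pi_0,B_0)$. On a fixed small ball around $e_0$, the parameter $\theta=(\Pi,B)$ belongs to $\mathcal K$. Uniqueness of the stationary distribution gives $F_e=(\nu\mathbf 1)P_\theta$ there. By C1, $|\Delta_y|\le C\delta$ on this ball.

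Suppose that $y$ contains a loop $v$, and let $e^*$ be the point supplied by Lemma 1. Its distance from $e_0$ is at most $C$. By Chebyshev's extremal inequality, a polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^k$ at any real $t$ with $|t|\ge1$. Applying this on the line through $e_0$ and $e^*$ gives $|\Delta_y(e^*)|\le2^{Cm}\delta$.

At $e^*$ we have $F(y)=0$, and every term of the sum defining $\Delta_y$ is nonnegative. Since $|v|\le m$, we also have $F(x)\ge2^{-Cm}$ whenever $x$ does not contain $v$. Thus, for a constant $C'$,

$$W(y|x)\le2^{C'm}\delta\quad\text{if $y$ contains a loop that $x$ does not contain.}\tag{7}$$

Take $C_0=C'+\log q+1$. Summing (7) over $y$ shows that, except with probability $2^{-m}$, every loop in $Y^n$ occurs in $X^m$. By C1, the conclusion of Lemma 2 also holds for $Y^n$. This proves (4).

Given $X^m$, describe $Y^n$ by first stating whether the event in (4) holds. If it does, give a position in $X^m$ and the $2N$ end symbols. Otherwise give all of $Y^n$. Therefore

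$$H(Y^n|X^m)\le1+\log m+2N\log q+O(n^{-\beta})\,n\log q .$$

Together with (3), this proves (5). ∎

The bound (5) is attained by plain copying.

**Theorem 2 (Direct):** *Divide $X^m$ into $k=\lfloor m/n\rfloor$ disjoint $n$-blocks and output one uniformly at random. This scheme is exact, and for every $\theta\in\mathcal K$,*

$$H(Y^n|X^m)\ge\min\{\log m,\ nh\}-o(n).$$

*Proof.* Exactness follows from stationarity. The number $W(y|X^m)$ is the fraction of blocks equal to $y$, so (2) gives

$$\mathbf E\{W(y|X^m)\mid Y^n=y\}\le1/k+P_\theta(y)/\kappa .$$

By Jensen's inequality,

$$H(Y^n|X^m)\ge\mathbf E\min\{\log k,-\log P_\theta(Y^n)\}-\log(2/\kappa).$$

The Shannon–McMillan theorem completes the proof. ∎

A smaller error exponent changes the answer. Put $\ell=2s-1$ and $f(\theta)=(P_\theta(w))_{w\in\mathcal A^\ell}$. Two $s$-state sources with the same $f$ have the same law [15]. Call $\theta_0$ *regular* if there is a real-analytic map $\vartheta$, from a neighborhood of $f(\theta_0)$ in $\mathbb R^{\mathcal A^\ell}$ into $\Theta$, such that $f(\vartheta(f(\theta)))=f(\theta)$ whenever $f(\theta)$ lies in that neighborhood.

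All parameters outside a proper algebraic subset are regular. Indeed, $f$ is rational, so the Zariski closure $V$ of $f(\Theta)$ is irreducible, its dimension is the maximal rank of $Df$, and its singular points form a proper algebraic subset [3, Chs. 2–3]. Wherever $Df$ has maximal rank and $f(\theta_0)$ is nonsingular, $f$ is locally an analytic submersion onto $V$. It then has an analytic right inverse, which extends to an ambient neighborhood.

**Theorem 3 (Direct):** *Let $s$ be arbitrary, and suppose that every point of $\mathcal K$ is regular. There are $c_0,C_1>0$ such that, for all $m\ge C_1n$, some scheme satisfies C1 with $\delta=2^{-c_0m}$ and*

$$I(X^m;Y^n)\le s(s+q)\log(n+1)\qquad\text{for all }\theta\in\mathcal K .$$

The proof is in Section VI. When $s\ge10q$, Theorems 1 and 3 both apply to any closed ball of regular parameters. For $C_1n\le m\le2^{o(n)}$, the optimal conditional entropy per symbol therefore tends to $h$ at error exponent $c_0$, and to zero at exponent $C_0$. We do not determine the best constants $c_0,C_0$, or the smallest number of states for which Theorem 1 holds.

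## IV. A Source with One Forbidden Word

This section proves Lemma 1. Fix a loop (6), and write $L=|v|$, $p_0=w_00$ and $\sigma_0=p_1\cdots p_k$.

We build a machine with an amplitude $\gamma$ and two registers. The register $z$ encodes the current phrase, and $t$ encodes everything since the last phrase $p_0$. The phrase $p_0$ tests $t$ and resets it, and the test annihilates the amplitude exactly when $v$ has been read. Testing and resetting must be performed by the same low-degree formula that handles all other phrases.

*A. The machine.* Let $b=2q+4$ and $\phi_a(t)=(t+2a+5)/b$. For a word $w=a_1\cdots a_j$, put $\phi_w=\phi_{a_j}\circ\dots\circ\phi_{a_1}$. Define $z(\emptyset)=1$ and $z(wa)=bz(w)+a$. This encoding is injective, and $b^{|w|}\le z(w)<2b^{|w|}$. Set

$$z_0=z(w_0),\qquad\epsilon=\frac1{8b^2z_0^2}.$$

A number $t_0\in[0,1]$ will be chosen below.

A state is $\xi=(a,\gamma,t,z)$, where $a$ is the last symbol read. The initial state is $\xi_0=(0,1,0,1)$. If $(a,a')\ne(0,0)$, reading $a'$ leads to

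$$(a',\ \gamma,\ \phi_{a'}(t),\ bz+a').$$

If $a=a'=0$, the step is a *cut*, and it leads to $(0,\gamma G,t',1)$, where

$$u=\frac z{z_0}-1,\qquad G=u+\epsilon(t-t_0),\qquad t'=\begin{cases}u(t+2)/(bG),&z\ne z_0,\\0,&z=z_0.\end{cases}\tag{8}$$

In both cases $Gt'=u(t+2)/b$. A word read from $\xi_0$ is divided by its cuts into phrases and a remainder without cuts.

For a positive integer $z\ne z_0$,

$$|u|\ge\max\Big\{\frac1{2z},\ \frac z{2z_0^2}\Big\}.\tag{9}$$

The first bound follows by treating $z_0\le2z$ and $z_0>2z$ separately. The second follows from $z\le z_0+|z-z_0|\le2z_0|z-z_0|$. Hence $\eta=\epsilon/u$ satisfies $|\eta|\le1/(4b^2z)$. For $t\in[0,1]$ we obtain $|G|\ge|u|/2$ and

$$t'=\frac{t+2}{b(1+\eta(t-t_0))},\qquad\Big|t'-\frac{t+2}b\Big|\le\frac1{4b^2z},\qquad\frac{dt'}{dt}=\frac{1-\eta(t_0+2)}{b(1+\eta(t-t_0))^2}\ge\frac1{2b}.\tag{10}$$

In particular, $t'\in[1/b,4/b]$ when $z\ne z_0$. The machine is thus well defined, $t$ stays in $[0,1]$, and $t\in\mathcal J=[0,4/b]$ after every cut.

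*B. Separation.* The intervals $\mathcal J$ and $\phi_a([0,1])$, $a\in\mathcal A$, are at mutual distance at least $1/b$. By removing the longest common suffix, we see that distinct words $w,\tilde w$ satisfy

$$|\phi_w(t)-\phi_{\tilde w}(\tilde t)|\ge b^{-\min(|w|,|\tilde w|)-1},\qquad t,\tilde t\in\mathcal J.\tag{11}$$

For a phrase $p\ne p_0$, let $\Psi_p(t)$ be the value of the register after reading $p$ from a state $(0,\gamma,t,1)$. From (10), (11) and $z(w)\ge b^{|w|}$, for distinct phrases $p,\tilde p\ne p_0$ and $t,\tilde t\in\mathcal J$,

$$\begin{aligned}
|\Psi_p(t)-\Psi_{\tilde p}(\tilde t)|&\ge\tfrac12b^{-\min(|p|,|\tilde p|)-1},\\
|\Psi_p(t)-\Psi_p(\tilde t)|&\ge b^{-2|p|}\,|t-\tilde t|,\\
\Psi_p(t)&\ge1/b .
\end{aligned}$$

For a possibly empty string $\sigma$ of phrases other than $p_0$, let $t(\sigma)$ be the value reached from $t=0$. Given two distinct such strings, remove their common final phrases using the second inequality. Then apply the first inequality, or the third if one string has become empty. With lengths counted in symbols, this gives

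$$|t(\sigma)-t(\tilde\sigma)|\ge b^{-2\min(|\sigma|,|\tilde\sigma|)-2}.\tag{12}$$

All of this holds for every $t_0\in[0,1]$. The number $\phi_{w_0}(t(\sigma_0))$ lies in $[0,1]$ and depends continuously on $t_0$. By the intermediate value theorem, we may fix $t_0$ so that

$$t_0=\phi_{w_0}(t(\sigma_0)).$$

*C. The amplitude.* At the end of a phrase $p\ne p_0$, (9) gives $|G|\ge2^{-C|p|}$. At the end of a phrase $p_0$, let $\sigma$ be the string of phrases read since the previous $p_0$, or since the start. Then

$$G=\epsilon b^{-|w_0|}\big(t(\sigma)-t(\sigma_0)\big).$$

This vanishes if $\sigma=\sigma_0$. Otherwise, by (12) and $\epsilon\ge2^{-C|p_0|}$,

$$|G|\ge2^{-C(|p_0|+\min(|\sigma|,|\sigma_0|))}.\tag{13}$$

Put $\omega=1^L00p_0$. Three facts follow.

(a) *Reading $v$ from any reachable state makes $\gamma$ zero.* The initial $00$ ends in a cut, the first $p_0$ resets $t$, and the last $p_0$ has $G=0$.

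(b) *Reading $\omega$ from a reachable state $(a,\gamma,t,z)$ leads to $(0,\gamma',0,1)$ with $|\gamma'|\ge2^{-CL}|\gamma|z$.* There are two cuts. The first ends a phrase longer than $L$ and contributes at least $z/(4z_0^2)$, by (9). At the second, $\sigma$ includes that long phrase, so $\sigma\ne\sigma_0$ and (13) applies.

(c) *If $x$ does not contain $v$, reading $1^Lx\omega$ from $\xi_0$ leads to $(0,\gamma',0,1)$ with $|\gamma'|\ge2^{-C(|x|+L)}$.* Indeed, $v$ has length $L$ and begins and ends with $0$. An occurrence of $v$ in $00p_01^Lx1^L00p_0$ therefore cannot meet either displayed run of ones, and so there is none. Thus no factor $G$ vanishes. Multiplying the lower bounds above proves the claim, because the strings $\sigma p_0$ occupy disjoint positions.

*D. Linearization.* Associate with $\xi=(a,\gamma,t,z)$ a nonnegative row vector $\Phi(\xi)\in\mathbb R^{9q}$. It has one block of nine coordinates for each symbol. Block $a$ equals

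$$(\gamma^2t^iz^j)_{0\le i,j\le2},$$

and the other blocks are zero. Put $\Phi_0=\Phi(\xi_0)$.

Reading a symbol $a'$ multiplies $\Phi$ by a matrix $T_{a'}$. This is clear for steps other than cuts. At a cut, the new coordinates are $\gamma^2G^{2-i}(u(t+2)/b)^i$, and both $G$ and $u(t+2)$ have degree at most one in each of $t$ and $z$. Since $1/z_0$, $\epsilon$ and $t_0$ lie in $[0,1]$, the entries of these matrices are bounded independently of $v$. Write $T_x$ for the product along a word $x$, and $T=\sum_aT_a$. Then $T_a=TE_a$, where $E_a$ projects onto block $a$.

We claim that the vectors reached by words without cuts span $\mathbb R^{9q}$. Otherwise, for some $a$, a nonzero polynomial in $(t,z)$ would vanish at the states reached by all words $1^k01^ja$ with $k,j\ge1$. As $k\to\infty$, we have $z\to\infty$ and $t\to\phi_a\circ\phi_1^{j}\circ\phi_0(t^*)$, where $t^*$ is the fixed point of $\phi_1$. These limits are distinct for distinct $j$. The leading coefficient of the polynomial in $z$ would vanish at all of them, which is impossible. Fix a finite spanning set of words without cuts. Neither these words nor their vectors depend on $v$.

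*E. Stationarity.* Let $\mathcal C$ be the closed convex cone generated by the vectors of all reachable states. It is pointed, has nonempty interior, and is invariant under each $T_a$. The Perron–Frobenius theorem for such cones [1, Ch. 1, Theorem 3.2] provides a row vector $\nu_0\in\mathcal C$ and a column vector $R$, nonnegative as a functional on $\mathcal C$, with

$$\nu_0T=\lambda\nu_0,\qquad TR=\lambda R,\qquad\|\nu_0\|=\|R\|=1,$$

where $\lambda$ is the spectral radius of $T$. Clearly $\lambda\le C$. Also $\lambda\ge1$, because reading $1^k$ leaves $\gamma=1$, so that $\Phi_0T^k$ has an entry at least 1 for every $k$.

Some word $w$ in the fixed spanning set satisfies $\Phi_0T_wR\ge c$. Since $\Phi_0T_wR\le\Phi_0T^{|w|}R=\lambda^{|w|}\Phi_0R$, we get $\Phi_0R\ge c$.

Define $F(x)=\lambda^{-|x|}\nu_0T_xR$. Then

$$F\ge0,\qquad\sum_aF(ax)=\sum_aF(xa)=F(x).$$

By (a), $F(x)=0$ if $x$ contains $v$. By (b) and $\|\Phi(\xi)\|_1\le9\gamma^2z^2$, each generator $\Phi$ of $\mathcal C$ is mapped by $T_\omega$ to a multiple of $\Phi_0$ with coefficient at least $2^{-CL}\|\Phi\|_1$. The $\ell_1$ norm is additive on $\mathcal C$, so this holds throughout $\mathcal C$, and in particular for $\nu_0$. If $x$ does not contain $v$, fact (c) now gives

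$$F(x)\ge F(\omega1^Lx\omega)\ge\lambda^{-|x|-5L}\,2^{-C(|x|+L)}\,\Phi_0R\ge2^{-C(|x|+L)}.$$

It remains to put $F$ in the required form. Add $s-9q$ coordinates, at least one to each block. Extend $T/\lambda$ by the identity to a matrix $\bar T$, and extend $\nu_0$ by zeros to $\bar\nu$. Extend $R$ to $\bar R$ so that the squared norm of each block equals its number of coordinates. There is then a block-diagonal orthogonal matrix $O$ with $O\bar R=\mathbf 1$. Take

$$\Pi=O\bar TO^T,\qquad\nu=\bar\nu O^T,$$

and let the states in block $a$ emit $a$ with probability one. Since $O$ commutes with the block projections, these parameters represent $F$ and have all the properties in Lemma 1. ∎

## V. Loops in Typical Sequences

To prove Lemma 2, we find a word of the form $00p$, with $p$ a phrase, that appears near both ends of $X^n$ and nowhere in between. Write $P=P_\theta$, take $n$ large, and set

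$$\alpha=\frac1{4\log(1/\kappa)}\le\frac14,\qquad\beta=\frac\alpha6,\qquad r=\lfloor\alpha\log n\rfloor,\qquad\tau=n^{-1-\beta}.$$

For $u\in\{11,10\}^r$ and $j\ge1$, the word $u1^j00$ is a phrase. Moreover, $P(00u100)\ge\kappa^5n^{-1/2}>\tau$. For each $u$, choose the least $j$ such that $P(00u1^j00)\le\tau$. Then $j\ge2$ and

$$P(00u1^j00)\ge\kappa^3P(00u1^{j-1})\ge\kappa^3\tau.$$

The resulting words $00u1^j00$ form a set $\mathcal W$ with $n^\alpha/2\le|\mathcal W|\le n^\alpha$. None is a prefix of another, and their lengths are at most some $\Lambda=O(\log n)$.

Divide the first $N$ symbols into blocks of length $\Lambda$. As long as fewer than half the words of $\mathcal W$ have appeared at the start of a block, (2) shows that the next block starts with a new one with conditional probability at least $\kappa^4\tau|\mathcal W|/2$. The number of distinct words seen therefore stochastically dominates the minimum of $|\mathcal W|/2$ and a binomial variable of mean at least $cn^{4\beta}/\log n$. By Chernoff's bound, it is at least $n^{3\beta}$, except with probability $\exp(-cn^{3\beta})$.

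Given such a first segment, the probability that none of these words appears in the last $N$ symbols is at most

$$(1-\kappa^4\tau n^{3\beta})^{\lfloor N/\Lambda\rfloor}\le\exp(-cn^\beta/\log n).$$

When the two end segments share a word of $\mathcal W$, select one as a function of those segments. Apply (2) twice and sum over the values of the end segments. The probability that the selected word also occurs within the middle segment is at most $\kappa^{-2}n\tau=O(n^{-\beta})$. The probability that any word of $\mathcal W$ straddles one of the two segment boundaries is at most $2\Lambda|\mathcal W|\tau=O(n^{-\beta})$.

Outside these events, the last occurrence of the selected word in the first segment and its first occurrence in the last segment are consecutive occurrences in $X^n$. The substring from the start of one to the end of the other is a loop covering the middle segment. ∎

## VI. Simulation with a Small Error Exponent

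To prove Theorem 3, we turn the training sequence into independent coins whose biases are the parameters of the source. We then shuffle the tosses and use them to run the source. The error comes only from a failed preliminary estimate or from exhausting the data.

We use the following result [13, Theorem 1]. For every $\epsilon>0$, a coin of bias $2\mu$ can be simulated from a coin of unknown bias $\mu\in[0,1/2-\epsilon]$, with a number of tosses that has an exponential tail uniformly in $\mu$. The next lemma is a multivariate form of the power-series argument in [13].

**Lemma 3:** *Let $\mu^0\in(0,1)^J$ and $r>0$. There is a procedure that tosses $J$ coins and has the following properties for all bias vectors $\mu$ near $\mu^0$. Its number of tosses has a uniformly exponential tail. For every $g$ that is holomorphic and bounded by $M$ on the polydisc of radius $r$ about $\mu^0$, and real at real points, the outcome determines an estimate $\hat g$ with $\mathbf E\hat g=g(\mu)$ and $|\hat g|\le2^JM$.*

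*Proof.* Toss coin $j$, with outcome $\xi$, and report 1 with probability $2/3+(\xi-\mu_j^0)/3$. Complementing and doubling changes a bias $2/3+\Delta$ into $2/3-2\Delta$ when $|\Delta|\le1/12$. After a fixed number of repetitions we have, for $\mu$ near $\mu^0$, a coin of bias $2/3+K(\mu_j-\mu_j^0)$ with $|K|\ge2/r$. Subtracting $2/3$ from a toss and dividing by $K$ gives an unbiased estimate of $\mu_j-\mu_j^0$ bounded by $r/2$.

Draw a multi-index $k\in\{0,1,\dots\}^J$ with probability $2^{-|k|-J}$. Take $k_j$ independent such estimates for each $j$, and multiply their product by $2^{|k|+J}g_k$, where $g_k$ is the Taylor coefficient of $g$ at $\mu^0$. Cauchy's bound $|g_k|\le Mr^{-|k|}$ shows that the result is bounded by $2^JM$, and its mean is $g(\mu)$.

Exponential tails survive each of these finitely many compositions. A total cost above $Ci$ requires either more than $i$ calls or a cost above $Ci$ for the first $i$ calls, and both events are exponentially unlikely in $i$. ∎

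**Lemma 4:** *Let $\theta_0$ be regular. There are a neighborhood $U$ of $f(\theta_0)$ and procedures $\mathrm{Coin}(w)$, $w\in\mathcal A^\ell$, that read the source sequentially and have the following property whenever $f(\theta)\in U$. Conditionally on everything preceding the call, $\mathrm{Coin}(w)$ returns 1 with probability*

$$\mu_w=(1+2P_\theta(w))/4,$$

*and the number $\tau$ of symbols it reads satisfies $\mathbf Ee^{c\tau}\le2$.*

*Proof.* Only the law of the source matters, so we may replace $\theta$ by $\vartheta(f(\theta))$. Then $\Pi$ is an analytic function of $\mu$ near the point $\mu^0$ corresponding to $\theta_0$. Let $\chi(z)=\det(zI-\Pi)$, and write

$$\frac{\chi(z)-\chi(x)}{z-x}=\sum_{j=0}^{s-1}e_j(z)x^j .$$

By the Cayley–Hamilton theorem, $(zI-\Pi)^{-1}=\chi(z)^{-1}\sum_je_j(z)\Pi^j$.

Choose $\rho\in(0,1)$ larger than the moduli of all eigenvalues other than 1 at $\mu^0$. Choose $r$ so that $\Pi$ extends holomorphically to a neighborhood of the closed polydisc of radius $r$, with $\chi(z)\ne0$ there for $|z|=\rho$. Integrating $z^k(zI-\Pi)^{-1}$ over this circle gives, for real $\mu$ in the polydisc,

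$$\mathbf 1\pi=\Pi^k+\sum_{j=0}^{s-1}g_j(\mu)\Pi^j,\qquad g_j(\mu)=-\frac1{2\pi i}\oint_{|z|=\rho}\frac{z^ke_j(z)}{\chi(z)}\,dz.\tag{14}$$

The functions $g_j$ are holomorphic, real at real points, and bounded by $C\rho^k$ on the polydisc.

Let $S$ be the number of tosses in Lemma 3, applied with $J=q^\ell$ and this $r$. Its law does not depend on $k$. Choose $A\in(1,2)$ so that $M=\sup_\mu\mathbf E(4A-3)^S$ is finite. Next choose $\epsilon,\zeta>0$ with $e^\zeta(1+\epsilon M)\le A$. Finally choose $k\ge s$ so large that $\sum_j|\hat g_j|\le\epsilon/2$ always holds.

The procedure $\mathrm{Coin}(w)$ is as follows.

1. Read $k+\ell$ symbols. For $0\le j\le k$, let $I_j$ indicate that $w$ occurs immediately after the first $j$ of them.
2. With probability $1-\epsilon$, set $V=0$. Otherwise run Lemma 3, supplying its tosses by recursive calls, and set $V=\epsilon^{-1}\sum_{j<s}\hat g_jI_j$.
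3. Return 1 with probability $(1+2(I_k+V))/4$. This lies in $[0,1]$ because $|V|\le1/2$.

For the analysis, first replace calls at recursion depth $d$ by ideal independent coins of the correct biases. Let $Z$ count all calls, including ideal ones. We show by induction on $d$ that, conditionally on the past including the hidden states, the output has bias $\mu_w$ and $\mathbf Ee^{\zeta Z}\le A$. This is immediate for $d=0$.

In the inductive step, the subcalls provide correct coins that are independent of the $I_j$. Let $F_w$ be the column vector of probabilities that the next $\ell$ symbols equal $w$, given the current state. From current state $i$, (14) yields

$$\mathbf E(I_k+V)=\Big(\Pi^kF_w+\sum_{j<s}g_j(\mu)\Pi^jF_w\Big)_i=\pi F_w=P_\theta(w).$$

So the bias is correct. Each outcome $o$ of a subcall has probability at least $1/4$. Conditionally on the past, its call count $Z'$ therefore satisfies

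$$\mathbf E\{e^{\zeta Z'}1_{\{\text{outcome}=o\}}\}\le\Pr(o)+A-1\le(4A-3)\Pr(o).$$

Apply this to successive subcalls and sum over their possible outcomes. The result is

$$\mathbf Ee^{\zeta Z}\le e^\zeta\big(1+\epsilon\,\mathbf E(4A-3)^S\big)\le A,$$

which completes the induction.

The actual procedure agrees with its depth-$d$ version unless $Z>d$, an event of probability at most $Ae^{-\zeta d}$. Letting $d\to\infty$ proves termination and the claimed bias. Fatou's lemma gives the moment bound, since $\tau=(k+\ell)Z$. ∎

*Proof of Theorem 3.* A draw from a distribution on $j$ points can be made by at most $j-1$ successive binary decisions. Thus draws from $\pi$ and from the rows of $\Pi$ and $B$ can be made with

$$d'=(s-1)+s(s-1)+s(q-1)<s(s+q)$$

coins, which we call *parameter coins*. Generating $n$ source symbols uses each of them at most $n$ times.

For the parameter $\vartheta(f(\theta))$, their biases are analytic functions $g$ of $\mu$, with values in $(0,1)$. Apply Lemma 3 to $g-g(\mu^0)$, on a polydisc so small that the estimate plus $g(\mu^0)$ always lies in $[0,1]$. Tossing with that probability gives exactly the bias $g(\mu)$. After shrinking $U$, Lemma 4 therefore supplies independent tosses of all parameter coins.

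Cover $f(\mathcal K)$ by finitely many such open sets $U$. There is $\eta>0$ such that every ball of radius $2\eta$ centered in $f(\mathcal K)$ lies in one of them. The scheme has three stages.

1. From the first half of the training sequence, form an estimate $\hat f$ of $f(\theta)$. Select a set $U$ containing the ball of radius $\eta$ about $\hat f$.
2. Using the procedures for $U$ on the second half, generate $n$ tosses of each parameter coin.
3. Permute each list of tosses uniformly and independently, and use the lists to generate $Y^n$.

If no set is selected, or the training sequence runs out, output $0^n$.

In stage 1, use empirical frequencies of $\ell$-blocks separated by a sufficiently large fixed gap. The conditional law of a block given the preceding blocks is within $(1-\kappa)^{\text{gap}}$ of its stationary law in variational distance. By Azuma's inequality, $\|\hat f-f(\theta)\|<\eta$ except with probability $Ce^{-cm}$. In that case a set is selected, and it contains $f(\theta)$.

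Condition on the selection of such a set. With an unlimited stream, Lemma 4 makes the lists in stage 2 independent and identically distributed within each list, with the correct biases. Permuting them preserves their joint law, so the output has exactly the law $P_\theta$.

The number of top-level calls to $\mathrm{Coin}$ is a sum of $d'n$ independent variables with uniformly exponential tails. For any fixed $\alpha>0$, it exceeds $\alpha m$ with probability at most $e^{-cm}$, provided that $m/n$ is large enough. By Lemma 4, the first $\lfloor\alpha m\rfloor$ calls read more than $m/2$ symbols with probability at most $2^{\alpha m}e^{-c'm/2}$, where $c'$ does not depend on $\alpha$. Choose $\alpha$ small and then $C_1$ large. The total probability of failure, and hence the variational error, is at most $2^{-c_0m}$ for some $c_0>0$.

Finally, the output depends on the training sequence only through the numbers of ones in the $d'$ lists, or the declaration of failure. This variable takes at most $(n+1)^{d'}+1$ values. By the data processing inequality,

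$$I(X^m;Y^n)\le\log\big((n+1)^{d'}+1\big)\le s(s+q)\log(n+1).\qquad∎$$
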